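# The Pattern Size of Additive Explanation Views for Numerically Stable Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explanation view describes a class label of a graph neural network (GNN) by graph patterns and their matches. We ask how large the patterns must be for a weighted count of their matches to reproduce the label on $n$-node graphs. We determine the worst case, up to logarithmic factors, for networks of fixed depth $L$ and polylogarithmic width, on graphs whose label is stable under small relative errors in aggregation.

**(1)** Patterns with $\tilde O(n^{1-2^{-L}})$ nodes always give a score whose sign is the label.

**(2)** This is optimal. For a max-aggregation network of width $O(\log^2 n)$, over graphs with $O(\log n)$-bit node types, there is a database whose two label groups contain exactly the same number of matches of every pattern with up to $\tilde\Omega(n^{1-2^{-L}})$ nodes.

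**(3)** If the score must be within $1/3$ of the label's indicator, the optimal exponent is $1-2^{-L-1}$. For large $L$, even a fixed network with one-bit messages then needs exponent $1-2^{-\Omega(L)}$.

The proofs also give polynomial-size depth-$d$ circuits of threshold degree $n^{1-2^{-\Omega(d)}}$, and linear-size ones of approximate degree $n^{1-2^{-\Omega(d)}}$. The best earlier exponents known to us are $1-\Theta(1/d)$ and $1-2^{-\Omega(\sqrt d)}$.

## 1 Introduction

Chen, Qiu, Wu, Khan, Ke and Gao [9] proposed to explain a GNN classifier by *explanation views*. The lower tier of a view holds subgraphs of the graphs that receive a given label. The higher tier holds patterns, which an analyst can query and compare across labels. The approach presumes that patterns much smaller than the graphs reveal what the network has decided. Their analysis concerns the cost of selecting a view and leaves this presumption open.

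**Example 1.1.** A GNN divides a collection of call graphs into "malicious" and "benign". An analyst tabulates the mean number of matches of every pattern with at most $k$ nodes in each group. If the two tables coincide, no choice or weighting of these counts tells the groups apart. How large must $k$ be to rule this out? For stable networks of polylogarithmic width with one, two and three layers, we show that the worst-case answer is $n^{1/2}$, $n^{3/4}$ and $n^{7/8}$, up to logarithmic factors.

**Contributions.** We study *additive views*, in which each pattern has a weight and the score of a graph is the total weight of its matches.

**(1)** We prove that every network of fixed depth and polylogarithmic width has an additive view with sublinear patterns that is correct on all its stable graphs (§4). The message and update functions are arbitrary, and node degrees are unrestricted.

**(2)** We prove a matching lower bound at every depth (§5). The main tool is an encoding that one GNN layer decodes with *no error*, although it divides the degree of every low-degree statistic by a large factor.

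**(3)** For scores that approximate the label's indicator, we show that the exponent approaches 1 exponentially fast in the depth even for a fixed network (§6).

*Table 1. Worst-case exponents. The last two rows concern circuits.*

| Quantity | Earlier lower bound | This paper |
|---|---|---|
| Pattern size, score with the correct sign | – | $1-2^{-L}$, tight |
| Pattern size, score with error $1/3$ | – | $1-2^{-L-1}$, tight |
| Threshold degree, depth $d$, polynomial size | $1-\frac{2}{d+1}$ [18] | at least $1-2^{-\Omega(d)}$ |
| Approximate degree, depth $d$, linear size | $1-2^{-\Omega(\sqrt d)}$ [7] | at least $1-2^{-\Omega(d)}$ |

The last row matches the upper bound $1-2^{-d}$ of [7], up to the constant multiplying $d$.

**Related Work.**

*Explanation of GNNs.* Explainers such as [22] and [9] search for subgraphs that preserve or flip a prediction, and [15] studies the complexity of such searches. Our question is whether a pattern-level account exists at all. Additive views are the linear models of graphlet kernels [19].

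*Expressiveness.* Chen et al. [10] ask which pattern counts a GNN can compute. We ask the converse. Böker et al. [4] relate GNNs to tree densities in the dense graph limit. Groenland et al. [12] recover the degree sequence from the counts of patterns with $\sqrt{2n\log 2n}$ nodes.

*Polynomial approximation.* Our peeling step (Lemma 4.3) adapts an argument of Sherstov [16] and of Bun, Kothari and Thaler [7] to circuits whose wiring is part of the input. Our lower bounds build on hardness amplification through multiplicities [1, 8, 6] and on Špalek's dual polynomial [20].

The amplification of [6] already halves the gap between the exponent and 1 in each round, but it decodes with small error. That suffices for approximate degree and fails for sign representation. Sherstov and Wu [18] handle sign representation, with a gap inversely proportional to the depth. The new steps here are exact decoding at the faster rate (Lemma 5.1) and amplification with small overhead in size (Lemma 6.1).

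## 2 Preliminaries

The depth $L$ is fixed and $n$ is large. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$. For a count vector $X$, we write $|X|$ for the sum of its entries and $\operatorname{supp}X$ for its set of nonzero coordinates.

### 2.1 Graph Neural Networks and Patterns

**Graphs and Patterns.** Nodes and edges carry types from finite sets, which may depend on $n$. Edges may be directed. The symbol $e(v,u)$ records whether $u=v$ and which typed edges join the two nodes. A *pattern* $P$ is a typed graph, possibly disconnected or empty. The number of node sets of $G$ that induce a copy of $P$ is $\#P(G)$.

**Networks.** An *$(L,b)$-GNN* $\mathcal M$, of width $b\ge2$, starts with $h^0_v$ equal to the type of $v$. For $\ell=1,\dots,L$ it computes
$$c^\ell_v=\sum_{u\in V}\mathrm{msg}_\ell\big(h^{\ell-1}_v,h^{\ell-1}_u,e(v,u)\big),\qquad h^\ell_v=\mathrm{upd}_\ell\big(h^{\ell-1}_v,\hat c^\ell_v\big).$$
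It then forms $c=\sum_u\mathrm{msg}_{\rm out}(h^L_u)$ and returns the label $\mathrm{out}(\hat c)$. Messages lie in $\{0,1\}^b$. The functions and state sets are otherwise arbitrary. Ordinary message passing sends zero between nonadjacent nodes.

The hats model rounding. In a *run*, each count $c$ is replaced by any real $\hat c$ with $|\hat c-c|\le c/b$. A graph $G$ is *stable* if all runs return the same label $\mathcal M(G)$. A *max-GNN* uses only which counts are nonzero, so every graph is stable for it.

**Remarks.** Suppose a network sends $\beta$ real numbers per message, each zero or of magnitude in $[2^{-\beta},2^\beta]$. Sort the numbers by sign into geometric buckets of ratio $1+\eta$, and send one bit per bucket. With $b=O(\beta^2/\eta)$, the rounded counts give every maximum, and the positive and negative parts of every sum, to relative error $O(\eta)$.

Means and softmax attention are quotients of such sums. GCN normalization takes one extra layer to obtain the degrees. These architectures are therefore covered on graphs whose label survives such errors.

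Stability cannot be dropped. With exact counts, the readout can return the parity of the number of nodes of one type in an edgeless graph with two types. A score built from $k$-node patterns is a polynomial of degree at most $k$ in this number, so reproducing parity requires $k=n$.

### 2.2 Additive Views

An *additive view of order $k$* assigns a real weight $w_P$ to each pattern with at most $k$ nodes. Its *score* is
$$s(G)=\sum_P w_P\,\#P(G).$$
The weighted patterns form the higher tier and their matches form the lower tier.

### 2.3 Polynomials

The *approximate degree* $\widetilde{\deg}f$ of a Boolean function is the least degree of a polynomial within $1/3$ of $f$ on every input. Any other constant error in $(0,1/2)$ changes it by a constant factor. The *threshold degree* is the least degree of a polynomial that is positive on $f^{-1}(1)$ and negative on $f^{-1}(0)$. Circuits use NOT gates and unbounded fan-in AND and OR gates. Their size counts gates and inputs.

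We use three published facts.

- **F1** [5; 16, Theorem 1.4]. For $T\ge1$, some polynomial $Q$ of degree $\min\{n,O(\sqrt{nT})\}$ satisfies $|Q(w)-\mathbf 1[w=0]|\le2^{-T}$ for $w=0,\dots,n$.
- **F2** [14]. A polynomial within $1/3$ of $\mathbf 1[w>0]$ on $\{0,\dots,N\}$ has degree $\Omega(\sqrt N)$.
- **F3** [7, Theorem 6]. There are functions on $m$ bits with constant-depth circuits of size $O(m)$ and approximate degree at least $m^{0.9}$.

## 3 The Pattern Size of Views

### 3.1 Quality Measures

Fix $\mathcal M$, a label $l$ and $n$. Both measures below range over all stable $n$-node graphs.

**Faithfulness.** A view is *faithful* if $s(G)>0$ when $\mathcal M(G)=l$ and $s(G)<0$ otherwise.

**Calibration.** A view is *calibrated* if $|s(G)-\mathbf 1[\mathcal M(G)=l]|\le1/3$.

Faithfulness is exactly what Example 1.1 asks for. A *database* is a finite multiset of stable $n$-node graphs. Its two *label groups* are the graphs labeled $l$ and the rest.

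**Lemma 3.1.** *There is no faithful view of order $k$ if and only if some database has two nonempty label groups of equal size with the same total count of every pattern on at most $k$ nodes.*

**Proof:** Map each graph to its vector of pattern counts. The empty pattern supplies a constant coordinate. A faithful view is a hyperplane strictly separating two finite sets of integer vectors, so it fails to exist exactly when their convex hulls meet. In that case the hulls meet at rational convex combinations, and clearing denominators gives the database. $\square$

### 3.2 Pattern Size Problem

**Problem 1.** Find the least order $k$ for which every $(L,b)$-GNN has a faithful (respectively, calibrated) view for each label on $n$-node graphs.

### 3.3 Bounds and Properties

**Theorem 3.2.** *Fix $L\ge1$.*

1. *If $b\le(\log n)^{O(1)}$, every label of every $(L,b)$-GNN has a faithful view of order $\tilde O(n^{1-2^{-L}})$ and a calibrated view of order $\tilde O(n^{1-2^{-L-1}})$.*
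2. *For every large $n$ there is an $L$-layer max-GNN of width $O(\log^2n)$, over graphs with $O(\log n)$-bit node types, whose faithful views need order $\tilde\Omega(n^{1-2^{-L}})$ and whose calibrated views need order $\tilde\Omega(n^{1-2^{-L-1}})$.*

The network in part (2) grows slowly with $n$. The next result concerns a network that does not depend on $n$, which is the setting of [9].

**Theorem 3.3.** *There are constants $c>0$ and $L_0$ such that, for each $L\ge L_0$, a fixed $L$-layer max-GNN with one-bit messages, over directed graphs with four node types, needs calibrated views of order at least $n^{1-2^{-cL}}$ for all large $n$.*

The two constructions also give circuit lower bounds.

**Corollary 3.4.** *For every sufficiently large constant $d$ there are depth-$d$ circuits on $n$ inputs (a) of polynomial size and threshold degree $n^{1-2^{-\Omega(d)}}$, and (b) of size $O(n)$ and approximate degree $n^{1-2^{-\Omega(d)}}$.*

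The bounds on views concern additive scores, and the database of Lemma 3.1 may be extremely large. A weaker polynomial bound holds for just two graphs, and hence for every way of combining pattern counts.

**Proposition 3.5.** *For large $n$ there are two untyped $n$-node forests that a one-layer max-GNN labels differently and that have the same count of every pattern with up to $\Omega(n^{1/4}/\sqrt{\log n})$ nodes.*

The two forests have different degree sequences, so they also give the polynomial lower bound asked for in [12, §6]. The proof is in Appendix A.6.

## 4 Generating Additive Views

We prove Theorem 3.2(1) by replacing sums with random maxima and then removing the layers one at a time. We number the nodes $1,\dots,n$ and average over numberings at the end. An *indexed* max-GNN is one whose messages may also depend on node numbers. The three lemmas are proved in Appendices A.1–A.3.

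**Lemma 4.1 (Sketching).** *For every $(L,b)$-GNN $\mathcal M$ and $0<\delta<1$ there is a random indexed max-GNN of depth $L$ and width $O(b^3\log n\log(nb/\delta))$ that, on each $n$-node graph, computes the states and label of a run of $\mathcal M$ with probability at least $1-\delta$.*

A *level-$\ell$ term on $S\subseteq[n]$* is a $[-1,1]$-valued function of the numbered graph $G[S]$ and the states $(h^\ell_v)_{v\in S}$. A function is *$(\ell,t)$-simple* if it is a linear combination of level-$\ell$ terms, each on at most $t$ nodes, whose coefficients have absolute sum at most $2^t$.

**Lemma 4.2 (Readout).** *There is an $(L,t_0)$-simple function $\Psi$ of the final states, with $\log n\le t_0\le(b\log n)^{O(1)}$, with the following property. In every run on a stable graph, $\Psi\ge1/2$ if the label is $l$, and $\Psi\le-1/2$ otherwise.*

**Lemma 4.3 (Peeling).** *Fix an indexed max-GNN of width $B$. If $\ell\ge1$ and $tB\le n$, every $(\ell,t)$-simple function is uniformly within $2^{-t}$ of an $(\ell-1,t')$-simple function, where $t\le t'=O(\sqrt{ntB}\log n)$.*

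**Proof of Theorem 3.2(1):** Take $\Psi$ from Lemma 4.2 and evaluate it on the states given by Lemma 4.1 with $\delta=2^{-t_0}/8$. The width $B$ of the sketch is polylogarithmic. Since $|\Psi|\le2^{t_0}$, on a stable graph the expectation of $\Psi$ has the correct sign and magnitude at least $(1-\delta)/2-1/8\ge1/4$.

For each outcome of the sketch, apply Lemma 4.3 $L$ times. The parameters satisfy $t_{i+1}=\tilde O(\sqrt{nt_i})$, so $t_i=\tilde O(n^{1-2^{-i}})$ and $t_iB\le n$ throughout. The total error is at most $L2^{-t_0}<1/8$.

What remains is a combination of level-0 terms, each a function of $G[S]$ with $|S|\le t_L$. The average of such a term over all numberings is a linear combination of counts of $|S|$-node patterns. Averaging over sketches and numberings therefore gives a faithful view of order $t_L$.

For calibration, regard the readout as layer $L+1$, executed at node 1, and sketch with $\delta=1/6$. The indicator of $l$ is then a single level-$(L+1)$ term. Start from $t_0=\lceil\log n\rceil$, peel $L+1$ times and average. The error is at most $1/6+o(1)$. $\square$

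## 5 Label Groups with Identical Pattern Counts

Let $\Delta(m,N)=\{X\in\mathbb N^m:|X|\le N\}$. We regard $X$ as a multiset of *symbols* from $[m]$ and call $0$ the *blank* symbol.

**The Code.** Given $m\le N$, put $r=\lceil\log_2(N+1)\rceil$ and $R=\lceil C\log N\rceil$ for a large absolute constant $C$. Write symbols as $r$-bit strings.

The code has $2N$ *slots*. Each slot has a *bundle* $(i,\beta)$ for every $i\in[r]$ and $\beta\in\{0,1\}$, and each bundle has $R$ *ports*. There are thus $m'=4NrR$ ports. Put $N'=(2C_1+2)m'$, where $C_1$ is the absolute constant of Lemma A.1.

Let $Y\in\mathbb N^{m'}$ assign a count to each port. A bundle is *full* if all its counts are positive. A slot *reads* $y\in[m]$ if, for every $i$, bundle $(i,y_i)$ is full and bundle $(i,1-y_i)$ is not. Otherwise it reads blank. Let $\mathrm{Read}(Y)$ be the set of nonblank symbols read by the slots. It depends only on $\operatorname{supp}Y$.

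**Lemma 5.1 (Exact encoding).** *Let $N$ be large, and let $j\ge2$ and $k\ge1$ be integers with $jk\le N$. There are distributions $\mathcal D_X$ on $\Delta(m',N')$, one for each $X\in\Delta(m,N)$, such that:*

1. *$\mathrm{Read}(Y)=\operatorname{supp}X$ for every $Y$ in the support of $\mathcal D_X$;*
2. *for every polynomial $p$ of degree at most $k$, the function $X\mapsto\mathbb E_{Y\sim\mathcal D_X}\,p(Y)$ agrees with a polynomial of degree at most $\lfloor k/j\rfloor$.*

**Proof sketch:** A slot can hide its symbol from all moments of order below $j$, at the price of occasionally being unreadable. We correlate these failures so that at most $k$ occur, while any $k$ of the failure indicators remain independent. Each lost symbol is sent again through $j$ backup slots, which never all fail. A monomial must then spend degree $j$ for each symbol on which it depends. The full proof is in Appendix A.4.

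**Proof of Theorem 3.2(2):** Let $N$ be the largest perfect $2^{L+1}$-th power not exceeding $n/\log^{3L}n$. Start from $(m_0,N_0)=(1,N)$. The *level-$\ell$ code* is the code for $(m_{\ell-1},N_{\ell-1})$, and $(m_\ell,N_\ell)$ is its pair $(m',N')$. The symbols of level $\ell+1$ are thus the ports of level $\ell$. We have $N\le N_\ell=O(N\log^{2\ell}N)$.

*Graphs.* For $Y\in\Delta(m_L,N_L)$, the graph $G_Y$ has one node for each slot of levels $1,\dots,L$, typed by its level and index. The rest of its $n$ nodes form level $L+1$. Of these, $Y_g$ carry the symbol $g$ as their type, for each $g\in[m_L]$, and the others are blank. Consecutive levels are completely joined.

Nodes of equal type in level $L+1$ are interchangeable. Hence $\#P(G_Y)$ is a linear combination of products of binomial coefficients in the entries of $Y$ and the number of blanks. It is a polynomial in $Y$ of degree at most $|V(P)|$.

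*Network.* Layer $t$ processes level $L+1-t$. A node of the next level whose symbol is a port of slot $v$ sends $v$ the unit vector of that port. Node $v$ learns which of its $O(\log^2n)$ ports are occupied and stores the symbol it reads. The label is $l$ exactly when some level-1 slot reads the symbol 1. This is an $L$-layer max-GNN.

*Degree reduction.* Suppose integers $j_\ell\ge2$ and $k_\ell$ satisfy
$$j_\ell k_\ell\le N,\qquad\lfloor k_\ell/j_\ell\rfloor\le k_{\ell-1}\qquad(\ell=1,\dots,L).\tag{1}$$
Given $x\in\{0,\dots,N\}$, put $X_0=x$ and draw $X_\ell\sim\mathcal D_{X_{\ell-1}}$ with parameters $(j_\ell,k_\ell)$. By Lemma 5.1(1), $G_{X_L}$ has label $l$ exactly when $x>0$. By Lemma 5.1(2), for every view of order $k_L$, the function $q(x)=\mathbb E\,s(G_{X_L})$ is a polynomial of degree at most $k_0$.

*Faithful views.* The values $j_\ell=N^{2^{-\ell}}$ and $k_\ell=N^{1-2^{-\ell}}-1$ satisfy (1), with $k_0=0$. So $q$ is constant, whereas faithfulness requires $q(0)<0<q(1)$.

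*Calibrated views.* Take $j_\ell=N^{2^{-\ell-1}}$, $k_0=\lfloor c\sqrt N\rfloor$ and $k_\ell=j_\ell k_{\ell-1}$, for a small constant $c>0$. These satisfy (1). Calibration would put $q$ within $1/3$ of $\mathbf 1[x>0]$, contradicting F2.

Since $N=\tilde\Omega(n)$, the two values of $k_L$ are as claimed. $\square$

**Proof of Corollary 3.4(a):** Take as input the symbols of level $L+1$ in binary, treating invalid strings as blank. Each layer of the network above is a constant-depth circuit of polynomial size, so the label has a circuit of depth $O(L)$ on $O(n\log n)$ bits.

Average a sign-representing polynomial of degree $k$ over all orderings of the symbols. The result is a polynomial of degree at most $k$ in $Y$ with the correct signs. The argument for faithful views gives $k>k_L=\tilde\Omega(n^{1-2^{-L}})$. $\square$

## 6 A Fixed Network

A fixed network can evaluate a circuit presented as a graph, with one node per gate. In §5 any slot can address any port of the preceding level, which would take quadratically many gates. We now allow only a few addresses per symbol, and accept a small decoding error.

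**Lemma 6.1.** *Let $f$ have a circuit of depth $d$ and size $S$, with $S$ large, and let $2\le j\le S$. There is a function $F$ on $O(S\log^3S)$ bits, with a circuit of depth $d+O(1)$ and size $O(Sj^2\log^3S)$, such that*
$$\widetilde{\deg}F=\Omega\big(\min\{j\,\widetilde{\deg}f,\ S/j\}\big).$$

The proof is in Appendix A.5. We absorb the overhead $j^2$ by composition, as in [11, 7], using a majority step as in [3].

**Proof of Corollary 3.4(b):** Suppose that for all large $S$ some function of depth $d$ and size $S$ has approximate degree at least $S^{1-\delta}$. By F2, OR gives this for $\delta=2/3$. We show that a constant amount of extra depth, independent of $\delta$, replaces $\delta$ by $2\delta/3$.

Apply Lemma 6.1 with $j=\lceil S^{\delta/2}\rceil$. The resulting $F$ has $S^{1+o(1)}$ inputs, size $S^{1+\delta+o(1)}$ and approximate degree $\Omega(S^{1-\delta/2})$. Let $h$ be the function of F3 on $\lceil S^\delta\rceil$ bits. Form $F'$ by replacing each input of $F$ with the majority of $\Theta(\log S)$ copies of $h$ on fresh variables.

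Such a majority has constant depth and size $S^{o(1)}$: split its inputs into $\sqrt{\log S}$ blocks, take an OR over the possible vectors of block counts, and check each count by a DNF. Hence $F'$ has size $S^{1+\delta+o(1)}$.

Put $J=\widetilde{\deg}h$. By linear programming duality, there are distributions $\alpha_0,\alpha_1$ that agree on all polynomials of degree below $J$ and satisfy $\mathbb E_{\alpha_0}h<1/3$ and $\mathbb E_{\alpha_1}h>2/3$. Given an input $y$ of $F$, draw the inputs of the copies for bit $i$ independently from $\alpha_{y_i}$. The majorities equal $y$ with probability $1-o(1)$.

The expectation of a monomial of degree $k$ depends on at most $k/J$ bits of $y$. Averaging an approximating polynomial of $F'$ therefore shows
$$\widetilde{\deg}F'=\Omega(J\,\widetilde{\deg}F)=\Omega(S^{1+0.4\delta}).$$
Since $(1+0.4\delta)/(1+\delta)\ge1-0.6\delta>1-2\delta/3$, the step follows, with intermediate sizes obtained by padding. Iterating gives the bound. Dummy inputs make the size linear in the number of inputs. $\square$

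**Proof of Theorem 3.3:** Rewrite a circuit from Corollary 3.4(b) with NOR gates, which costs a constant factor in size and depth. Choose its depth to be $\Omega(L)$ and at most $L$, and pad it to $n$ nodes.

For an input $x$, let $G_x$ be the circuit as a directed graph, with node types $0$, $1$, "gate" and "output gate". In the network, input nodes keep their bit, and each gate repeatedly sets $h_v=1-\max_{u\to v}h_u$. The readout returns the bit of the output gate.

This network does not depend on $n$, and it evaluates the circuit in $L$ layers. The count $\#P(G_x)$ is a polynomial in $x$ of degree at most $|V(P)|$. A calibrated view of order $k$ thus gives an approximating polynomial of degree at most $k$. $\square$

## 7 Conclusion

For networks of fixed depth and polylogarithmic width, additive views with sublinear patterns reproduce the label on all stable graphs. Each added layer halves the distance between the worst-case exponent and 1. A guarantee for views with small patterns therefore needs assumptions on the network or the data.

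The upper bounds establish existence only, and the views may contain very many patterns with large weights. The exact exponents for fixed networks remain open.

## A Appendix: Proofs

### A.1 Proof of Lemma 4.1

We count by subsampling, as in [21]. For each layer, including the readout, and each $s=1,\dots,\lceil\log_2n\rceil+2$, draw $K$ independent subsets of $[n]$ that contain each node independently with probability $2^{-s}$.

Consider one count $c=|Z|$, where $Z$ is the set of nodes sending a 1. An indexed max-GNN can learn which of the subsets miss $Z$. The fraction $\phi_s$ of subsets at scale $s$ that miss $Z$ has mean $(1-2^{-s})^c$, because $Z$ depends only on the randomness of earlier layers. Take $K=O(b^2\log(nb/\delta))$. By Hoeffding's inequality, with probability at least $1-\delta$ all these fractions, for all counts, are within $1/(64b)$ of their means.

Let $\hat c$ be the least integer in $[0,n]$ with $|\phi_s-(1-2^{-s})^{\hat c}|\le1/(64b)$ for all $s$, or $0$ if there is none. On the event above, suppose $\{c,\hat c\}=\{z',z\}$ with $z'<z$. Choose $p=2^{-s}$ in $(1/(4z),1/(2z)]$. Then
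$$\frac1{32b}\ge(1-p)^{z'}\big(1-(1-p)^{z-z'}\big)\ge\frac12\cdot\frac{p(z-z')}2\ge\frac{z-z'}{16z}.$$
So $z-z'\le z/(2b)$. This gives $z\le2z'$, and hence $|\hat c-c|\le z'/b\le c/b$. $\square$

### A.2 Proof of Lemma 4.2

We use a dominant-term construction in the spirit of [2]. Put $\rho=1+1/(2b)$, $z_0=0$ and $z_i=\rho^{i-2}$ for $1\le i\le I$, where $I=O(b\log n)$ and $z_I\ge n$. Let $K$ be the least integer with $\rho^K\ge2(I+1)^b$, and define
$$w_i(c)=\prod_{a=1}^i(c/z_a)^K.$$

For an integer $0\le c\le n$, let $i^*$ be the largest index with $z_{i^*}\le c$. Then $w_{i^*}(c)\ge1$. If $c=0$, all other $w_i(c)$ vanish. If $c\ge1$, then $i^*\ge2$, and each index falls into one of two cases:

- if $|i-i^*|\le1$, then $|z_i-c|\le c/b$;
- if $|i-i^*|\ge2$, then $0\le w_i(c)\le\rho^{-K}w_{i^*}(c)$.

Let $\chi(\hat c)=1$ if $\mathrm{out}(\hat c)=l$, and $\chi(\hat c)=-1$ otherwise. With $c_1,\dots,c_b$ the readout counts, set
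$$\Psi=\sum_{i_1,\dots,i_b}\chi(z_{i_1},\dots,z_{i_b})\prod_{a=1}^bw_{i_a}(c_a).$$

By stability, every summand whose vector $(z_{i_1},\dots,z_{i_b})$ is an admissible rounding has the correct sign. One of them is the main summand, indexed by the values $i^*$, which has magnitude at least 1. The inadmissible summands together have at most half its magnitude.

Finally, $\Psi$ is a polynomial of degree at most $bIK$ in the counts, with at most $(I+1)^b$ monomials and coefficients of magnitude at most $\rho^{Kb}$. Each count is a sum of $n$ one-node terms. Expanding the products gives the bound on $t_0$. $\square$

### A.3 Proof of Lemma 4.3

A level-$\ell$ term on $S$ is determined by the level-$(\ell-1)$ data on $S$ and by the at most $tB$ maxima computed at the nodes of $S$. For $Z\subseteq S\times[B]$, let $\mathrm{NOR}_Z$ indicate that all maxima indexed by $Z$ are zero.

Sum over the possible values of the maxima and apply inclusion–exclusion. The given function becomes a combination of products $f\cdot\mathrm{NOR}_Z$, where $f$ is a level-$(\ell-1)$ term on $S$. The coefficients have absolute sum at most $2^{t+2tB}$.

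Let $\xi_u$ indicate that node $u$ sends a 1 to some position in $Z$. This is a level-$(\ell-1)$ term on $S\cup\{u\}$, and $\mathrm{NOR}_Z=\mathbf 1[w=0]$ for $w=\sum_u\xi_u$. Replace $\mathrm{NOR}_Z$ by $Q(w)$, with $Q$ from F1 and $T=2t+2tB$. The total error is at most $2^{-t}$.

Let $d=\deg Q=O(\sqrt{ntB})$. Newton's formula gives
$$Q(w)=\sum_{i\le d}a_i\binom wi=\sum_{|U|\le d}a_{|U|}\prod_{u\in U}\xi_u .$$
Here $a_i$ is the $i$-th forward difference of $Q$ at $0$, so $|a_i|\le2^{i+1}$. The new terms involve at most $t+d$ nodes, and their coefficients have absolute sum at most $2^{T+d+1}(n+1)^d$. Since $tB\le n$, both bounds are met by some $t'=O(\sqrt{ntB}\log n)$. $\square$

### A.4 Proof of Lemma 5.1

We need three tools. The first is a variant of the dual polynomials in [20, 6].

**Lemma A.1.** *There are an absolute constant $c>0$ and an absolute integer $C_1\ge1$ with the following property. For each $j\ge2$ there are distributions $\nu_0,\nu_1$ on $\{0,\dots,j^2\}$ such that, with $\nu_0^+$ denoting $\nu_0$ conditioned on being positive:*

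- *(a) $\nu_0$ and $\nu_1$ have the same moments up to order $j$;*
- *(b) $\nu_1(0)=0$ and $c\le\nu_0(0)\le1-c$;*
- *(c) $\mathbb E\,e^{Y/(2j)}\le1+C_1/j$ under each of $\nu_0,\nu_0^+,\nu_1$;*
- *(d) under $\nu_0^+$ and $\nu_1$, the $a$-th smallest atom has mass at least $j^{-C_1a}$.*

**Proof:** Let $T=\{0,1,4,\dots,j^2\}\cup\{2,3\}$. Define $\mu(x)$ on $T$ proportional to $\prod_{t\in T\setminus\{x\}}(x-t)^{-1}$, scaled so that $\mu(0)=1$. These are the weights of a divided difference. They alternate in sign along $T$ and annihilate polynomials of degree at most $j+1$.

For $1\le i\le j$, direct calculation gives
$$|\mu(i^2)|=\frac{12\,\theta_i}{(i^2-2)(i^2-3)}=\Theta(\theta_i/i^4),\qquad\theta_i=\prod_{a=1}^i\frac{j-a+1}{j+a}.$$
The $a$-th factor of $\theta_i$ lies between $1/(2j)$ and $e^{-(2a-1)/(2j)}$, so $(2j)^{-i}\le\theta_i\le e^{-i^2/(2j)}$. For $x\in\{2,3\}$,
$$|\mu(x)|=\frac6x\prod_{a=1}^j\frac{a^2}{|a^2-x|}=\Theta(1).$$

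Let $\nu_0$ and $\nu_1$ be the normalized positive and negative parts of $\mu$. Both parts have the same mass $\Theta(1)$, and the positive part contains $0$ and $2$. This proves (a) and (b).

For (c), use $e^x\le1+xe^x$ and
$$\mathbb E\big[Ye^{Y/(2j)}\big]=O\Big(1+\sum_ii^{-2}\Big)=O(1).$$
For (d), alternation shows that the $a$-th atom is $2$, $3$, or $i^2$ with $i\le2a$. Now use the lower bound on $\theta_i$. $\square$

**Lemma A.2.** *If $k\le N$ and $0<\varepsilon\le1/N$, there is a distribution on $\{0,1\}^N$, supported on vectors with at most $k$ ones, under which any $k$ coordinates are independent Bernoulli$(\varepsilon)$ variables.*

**Proof:** Give the set $A\subseteq[N]$, with $|A|\le k$, the mass
$$\pi(A)=\sum_{B\supseteq A,\ |B|\le k}(-1)^{|B\setminus A|}\varepsilon^{|B|}=\varepsilon^{|A|}\sum_{i=0}^{k-|A|}(-1)^i\binom{N-|A|}i\varepsilon^i.$$
The terms alternate and do not increase in magnitude, so $\pi(A)\ge0$. Möbius inversion gives $\sum_{A\supseteq B}\pi(A)=\varepsilon^{|B|}$ whenever $|B|\le k$. $\square$

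The third tool removes a rare event without changing any low moment. It plays the role of local smoothness in [18].

**Lemma A.3.** *There is an absolute constant $C_2$ with the following property. Let $Y$ have $m\ge j$ independent coordinates, each identically zero or distributed as $\nu_0^+$ or $\nu_1$. Let $\Omega$ be the set of possible values of $Y$, and let $H\subseteq\Omega$ have probability at most $m^{-C_2k}$, where $k\ge1$. Then some distribution on $\Omega\setminus H$ has the same moments as $Y$ up to total degree $k$.*

**Proof:** Let $q_0=1,q_1,\dots$ be the orthonormal polynomials of one coordinate law $\nu$. At an atom $x$ we have $|q_a(x)|\le\nu(x)^{-1/2}$. Interpolate $q_a$ at the $a+1$ smallest atoms, which are distinct integers. Lemma A.1(d) then gives $|q_a|\le j^{O(a)}$ on $[0,j^2]$.

On $\Omega$, a polynomial $p$ of degree at most $k$ is a combination of at most $(m+1)^k$ orthonormal products of such polynomials, each of total degree at most $k$. Each product is bounded by $j^{O(k)}$, so its coefficient is at most $j^{O(k)}\mathbb E|p|$ in magnitude. Hence
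$$\max_\Omega|p|\le\Lambda\,\mathbb E|p|,\qquad\Lambda=m^{O(k)}.$$
Choose $C_2$ so that $2\Lambda\le m^{C_2k}$.

If the required distribution did not exist, a separating hyperplane would give a polynomial $p$ of degree at most $k$ with $p\ge0$ on $\Omega\setminus H$ and $\mathbb Ep<0$. But such a $p$ satisfies
$$\mathbb Ep\ge\mathbb E|p|-2\Pr[H]\max_\Omega|p|\ge0.\qquad\square$$

**Writing one slot.** To write a symbol $y$, blank or not, draw the port counts independently. Use $\nu_1$ in the bundles $(i,y_i)$ and $\nu_0$ in the others. The former bundles are always full.

Call the slot *erased* if one of the latter bundles is full too. An erased slot reads blank, and any other slot reads $y$. The erasure probability $\varepsilon$ does not depend on $y$. By Lemma A.1(b) and the choice of $R$, we have $0<\varepsilon\le r(1-c)^R\le1/N$.

**The distribution.** Designate $N$ *primary* slots and $k$ *backup groups* of $j$ slots each. This is possible because $jk\le N$. Set all ports of the remaining slots to zero. Given $X$, proceed as follows.

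1. Pad $X$ with blanks to $N$ symbols. Assign them to the primary slots in uniformly random order $\sigma_1,\dots,\sigma_N$.
2. Independently, draw erasure bits $e_1,\dots,e_N$ from Lemma A.2 with parameters $(N,k)$.
3. Choose a uniformly random injection $\iota$ from $\{s:e_s=1\}$ to the backup groups. Assign $\sigma_s$ to all slots of group $\iota(s)$, and blank to the slots of the other groups.
4. Independently in each group, draw erasure bits from Lemma A.2 with parameters $(j,j-1)$.
5. Write the assigned symbols independently, conditioning each slot on being erased exactly when its erasure bit is 1.

Every slot reads its assigned symbol or blank, and no backup group is wholly erased. So the resulting vector $Y$ always satisfies $\mathrm{Read}(Y)=\operatorname{supp}X$.

**Degree.** Fix a monomial of degree at most $k$ in the port counts. We may assume it involves none of the slots set to zero. Call a primary slot or a backup group *heavy* if the monomial has degree at least $j$ in its ports, and *light* otherwise. At most $\lfloor k/j\rfloor$ of these are heavy.

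Given $\sigma,e,\iota$, the expectation of the monomial factors as
$$\prod_sf_s(\sigma_s,e_s)\prod_tg_t(\tau_t).$$
Here $s$ ranges over the primary slots that the monomial involves, and $\tau_t$ is the symbol of group $t$. Light factors have two properties.

- For a light primary slot, the average of $f_s(y,e_s)$ over $e_s\sim\text{Bernoulli}(\varepsilon)$ does not depend on $y$. The averaging restores the unconditioned product law, and Lemma A.1(a) applies.
- For a light group, $g_t$ is constant. The monomial involves at most $j-1$ of its slots. Their erasure bits are independent, so the same reasoning applies.

For a heavy group, put $g'_t(y)=g_t(y)-g_t(0)$. Then
$$g_t(\tau_t)=g_t(0)+\sum_{s=1}^N\mathbf 1[e_s=1,\ \iota(s)=t]\,g'_t(\sigma_s).$$
For distinct groups $t_1,\dots,t_h$ and distinct slots $s_1,\dots,s_h$, the probability given $e$ that each $s_a$ is sent to $t_a$ equals
$$\frac{e_{s_1}\cdots e_{s_h}}{k(k-1)\cdots(k-h+1)}.$$
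No slot is sent to two groups.

After averaging over $\iota$, we are therefore left with a linear combination, with constant coefficients, of expressions
$$\prod_sf_s(\sigma_s,e_s)\prod_{s\in A}e_s\,g'_{t(s)}(\sigma_s),$$
where $|A|$ is at most the number of heavy groups. Each expression involves at most $k$ erasure bits, so these may be averaged as independent bits. Every light slot outside $A$ then contributes a constant.

The result depends on $\sigma$ only through $A$ and the heavy primary slots. These are at most $\lfloor k/j\rfloor$ positions in total.

Put $X_0=N-|X|$. The probability that $d$ given positions of $\sigma$ hold prescribed symbols is a product of falling factorials of $X_0,\dots,X_m$, of total degree $d$, divided by $N(N-1)\cdots(N-d+1)$. Averaging over $\sigma$ thus gives a polynomial in $X$ of degree at most $\lfloor k/j\rfloor$.

**Total count.** It remains to enforce $|Y|\le N'$. Condition on steps 1–4 and on $\operatorname{supp}Y$. Erasure is determined by the support, so the port counts are now independent. Each is zero or has law $\nu_0^+$ or $\nu_1$. By Lemma A.1(c) and Markov's inequality,
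$$\Pr[|Y|>N']\le\exp\Big(\frac{C_1m'}j-\frac{N'}{2j}\Big)=e^{-m'/j}\le e^{-4krR}.$$
Since $rR=\Omega(\log^2N)$, this is at most $(m')^{-C_2k}$ for large $N$.

Replace each conditional distribution using Lemma A.3, with $H=\{|Y|>N'\}$. This preserves $\operatorname{supp}Y$ and all moments up to degree $k$. The resulting mixture is the required $\mathcal D_X$. $\square$

### A.5 Proof of Lemma 6.1

**The function.** Pad $f$ to $S$ inputs. For a large constant $K$, put
$$R=\lceil K\log S\rceil,\qquad m=SR,\qquad N=\lceil Km\log S\rceil,\qquad D=\lceil Kj^2\log S\rceil.$$
Give each input of $f$ a bundle of $R$ ports. An *address table* is a map $\Gamma:[N]\times[D]\to[m]$, chosen below.

The input of $F$ is a list of *items* $\sigma_1,\dots,\sigma_N\in\{0,\dots,D\}$ in binary, with larger values treated as $0$. An item with $\sigma_i\ne0$ *hits* port $\Gamma(i,\sigma_i)$. A bundle decodes to 1 if all its ports are hit, and $F$ applies $f$ to the decoded bits. One gate per table entry tests whether $\sigma_i=t$. This gives the stated number of inputs, depth and size.

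**Choosing the table.** For each port $g$, draw $Y_g^0\sim\nu_0$ and $Y_g^1\sim\nu_1$, all independently, and put $Z_g=Y^0_g+Y^1_g\le2j^2$. Let $C_3=4C_1+2$, and let $E$ be the event $|Z|\le C_3m$. Lemma A.1(c) gives $\Pr[\neg E]\le e^{-m/j}$.

Call item $i$ *overloaded* if $\sum_tZ_{\Gamma(i,t)}>2C_3D$, and let $W$ be the number of overloaded items. Choose the entries of $\Gamma$ independently and uniformly. Given $Z$ satisfying $E$, the items are overloaded independently. By the Chernoff bound, each is overloaded with probability at most $e^{-C_3D/(6j^2)}\le S^{-K/3}$. Hence
$$\mathbb E\big[j^{2W}\,\mathbf 1[E,\ W\ge1]\big]\le(1+j^2S^{-K/3})^N-1=o(1).\tag{2}$$

With probability $1-o(1)$, every port also occurs at least $ND/(2m)$ times in the table. By Markov's inequality, we can fix a table with this property for which the expectation in (2), taken over $Z$ alone, is $o(1)$.

**Averaging a polynomial.** Let $p$ approximate $F$ within $1/3$ and have degree $k\le S/j$. For an input $y$ of $f$, put $Y_g=Y_g^{y_a}$ when port $g$ lies in bundle $a$. Give the values of item $i$ the weights
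$$\omega_i(t)=\frac{Y_{\Gamma(i,t)}}{2C_3D}\quad(t\ge1),\qquad\omega_i(0)=1-\sum_{t\ge1}\omega_i(t).$$
These form a probability distribution unless $i$ is overloaded, and their absolute sum is always at most $j^2$. (Signed distributions also appear in [17].) Define
$$\tilde p(Y)=\sum_\sigma p(\sigma)\prod_i\omega_i(\sigma_i),\qquad q(y)=\mathbb E\,\tilde p(Y).$$

Each $\omega_i$ is affine in $Y$ and sums to 1, so $\tilde p$ has degree at most $k$. By Lemma A.1(a), the expectation of a monomial of degree at most $k$ depends on at most $k/j$ bits of $y$. Thus $\deg q\le k/j$.

**Error.** We split the expectation into three parts.

*The event $\neg E$.* Möbius inversion at $\sigma=0$ writes $p$ as a sum of at most $(N+1)^k$ functions of at most $k$ items, each bounded by $2^{k+1}$. So $|\tilde p|\le2\big(2j^2(N+1)\big)^k$. Since $\Pr[\neg E]\le S^{-KS/j}$ and $k\le S/j$, this part contributes $o(1)$ for large $K$.

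*The event $E$ with $W\ge1$.* Here $|\tilde p|\le2j^{2W}$. By (2), both the probability and the contribution of this part are $o(1)$.

*The event $E$ with $W=0$.* Here $\tilde p$ is an expectation over independent items. A port with $Y_g=0$ is never hit. A port with $Y_g\ge1$ is missed with probability at most $e^{-N/(4C_3m)}$. Moreover, a bundle with $y_a=0$ has all its counts positive with probability at most $(1-c)^R$. For large $K$, a union bound shows that the decoded string is $y$ except with probability $o(1)$.

Therefore $|q(y)-f(y)|\le1/3+o(1)$ for every $y$, and so $k/j=\Omega(\widetilde{\deg}f)$. $\square$

### A.6 Proof of Proposition 3.5

We use the classical pigeonhole argument for equal power sums. Put $D=\lfloor\sqrt n/2\rfloor$ and $k=\lfloor cn^{1/4}/\sqrt{\log n}\rfloor$ for a small constant $c>0$. As $A$ ranges over the subsets of $[D]$, the vector $(\sum_{a\in A}a^t)_{t=0}^k$ takes at most $(D^{k+1}+1)^{k+1}<2^D$ values. So two distinct subsets give the same vector.

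Delete their common elements, and subtract the smallest remaining element from all elements. The power sums still agree, and exactly one of the two sets contains $0$.

For each set, form a forest with one star $K_{1,a}$ per element $a$. The two forests have the same number of nodes, at most $D^2$. Add the same star to both to reach $n$ nodes. Exactly one forest has an isolated node, which a one-layer max-GNN detects.

A connected bipartite graph with sides of sizes $s,t\ge1$ has $a^s+a^t$ homomorphisms to $K_{1,a}$. A single node has $a+1$, and a nonbipartite graph has none. Homomorphism counts multiply over the components of the source graph. So every graph on at most $k$ nodes has equally many homomorphisms to the two forests. These numbers determine the induced pattern counts up to $k$ nodes [13, §5.2]. $\square$
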